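# Learning High-dimensional Mixtures of Unknown Spherical Distributions via Fourier Measurements on a Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to count and locate the components of a high-dimensional mixture when the component distributions are unknown. Each of the at most $K$ components may have its own spherically symmetric law, with no density and no finite moment. Only the centers and the median radii are bounded. Let $w$ be the minimal weight and $\Delta\le K^{-1/2}$ the separation distance. In dimension $D\ge 3K+6$, a spectral algorithm, whose running time is linear in the sample size, finds the model order from

$$O\left(\frac{D}{w^2\Delta^4}+\frac{1}{w^2(c\sqrt K\Delta)^{4K-4}}\right)$$

samples. It locates the centers when $4K-4$ is replaced by $4K-2$. Up to absolute constants, these are the optimal sample sizes for a Gaussian mixture with known covariance. Both exponents persist in every dimension $D\ge2$, whereas the Gaussian dependence on $K$ is unattainable when $D=o(K)$. If the unknown laws coincide, or have bounded variances, the mixing distribution can also be estimated at the Gaussian minimax rate. The method measures the characteristic function on a sphere of frequencies, where the unknown laws change only the amplitudes of the signal.

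## 1 Introduction

### 1.1 Background

A Gaussian mixture with known covariance has a characteristic function of the form

$$(\text{known Gaussian factor})\times\sum_i w_ie^{\iota\langle\mu_i,t\rangle}.$$

Dividing by the known factor turns mixture learning into line spectral estimation. Our starting point is the paper *Learning High-dimensional Gaussian Mixture Models via a Fourier Approach*, cited below as [FA]. It combines this division with PCA and with the computational resolution limits of P. Liu & Zhang (2021). It identifies two sample sizes: $w^{-2}\Delta^{-(4K-4)}$ for the model order and $w^{-2}\Delta^{-(4K-2)}$ for the means. It also suggests extending the method to other laws, such as the Cauchy distribution.

The Gaussian case is now well understood. X. Liu & Zhang (2026) proved that the exponent $4K-4$ is necessary for every estimator and that $8K-8$ is sufficient. Gassiat & Naulet (2026) closed this gap. For $\sqrt K\Delta\le1$, they showed that the sample complexity of the order is

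$$\frac{D}{w^2\Delta^4}+\frac1{w^2(c\sqrt K\Delta)^{4K-4}},\tag{1}$$

up to a constant factor and the value of the absolute constant $c$. For the mixing distribution, Doss et al. (2023) obtained the minimax Wasserstein rate $(D/n)^{1/4}+n^{-1/(4K-2)}$, building on Heinrich & Kahn (2018) and Wu & Yang (2020).

These results require the component law to be known. The requirement is severe, because the signal that reveals the last component has size about $w\Delta^{2K-2}$. An error of that size in the assumed law can hide a component or create a false one. Cai et al. (2021) prove a related failure of Bayesian order selection under arbitrarily small misspecification.

Work beyond the Gaussian model has addressed other questions. Holzmann et al. (2006) prove identifiability for specified families of elliptical laws. Kalavasis et al. (2026) learn mixtures whose characteristic functions decay slowly. Translates of one unknown symmetric law on the line are studied by Bordes et al. (2006) and Hunter et al. (2007). Feng & Zhuang (2026) and Teng et al. (2026) study clustering with a common unknown elliptical generator. These works do not determine how the resolution limit changes when the component laws are unknown.

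### 1.2 Problem Setting and Main Contributions

Fix $D\ge2$ and $K\ge2$. We observe independent copies of

$$x=\mu_z+\xi_z\in\mathbb R^D,\qquad \mathbb P(z=i)=w_i>0,\quad i=1,\dots,k.$$

The order $k\le K$ is unknown and the centers $\mu_i$ are distinct. Each $\xi_i$ is independent of $z$ and has an unknown rotation-invariant law. We fix the scale by assuming

$$\mathbb P\big(\|\xi_i\|\le\sqrt D\big)\ge\tfrac12,\qquad \|\mu_i\|\le R:=\sqrt{\min(K,D)}.\tag{2}$$

Let $\mathcal M$ be this class of mixtures. Let $\mathcal M(w,\Delta)$ be the subclass in which $w_i\ge w$ and $\|\mu_i-\mu_j\|\ge\Delta$ for $i\ne j$. Throughout, $0<w\le1/K$ and $0<\Delta\le R/K$.

The law $\mathcal N(0,I)$ satisfies (2). After rescaling, so do spherical Student and Cauchy laws and uniform laws on balls or spheres. Different components may be of different types and sizes. Elliptical components with a known common shape matrix reduce to this model by a linear map. For $D\ge K$, the radius $R$ has the same order as the radius in Theorem 1 of [FA] at its recommended cutoff frequency.

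**Contributions.**

- For $D\ge3K+6$, we attain the Gaussian sample complexity (1) over all of $\mathcal M(w,\Delta)$. We also attain its analogue for the centers. The algorithm needs neither $w$ nor $\Delta$ (Theorem 1).
- We give a weighted PCA that has the Gaussian error bound without any moment assumption (Theorem 2).
- We prove that one sphere of frequencies gives the same resolution exponents as a whole ball (Theorem 3). This yields the optimal exponents for the order and the centers in every dimension $D\ge2$. For equal laws or bounded variances, it also yields the optimal rate for the mixing distribution (Theorem 4).
- We give matching lower bounds, and show that a dimension proportional to $K$ is necessary for (1) (Theorem 5).

The restriction $D\ge2$ is essential. On the line, a symmetric two-component mixture is itself one symmetric component, so the order is not identifiable.

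### 1.3 Paper Organization and Notations

Section 2 presents the algorithm, and Section 3 its dimension reduction step. Section 4 treats all dimensions and the lower bounds. The proofs are in the appendices.

We write $\iota=\sqrt{-1}$ and $\ell=\log(2/\delta)$, where $\delta\in(0,1/2]$ is the failure probability. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts such as $C_K$ indicate dependence on parameters. The mixing distribution is $\nu=\sum_iw_i\delta_{\mu_i}$. The Hausdorff and Wasserstein distances are $d_H$ and $W_1$. For $\theta$ uniform on the unit sphere of $\mathbb R^d$, put $\Omega_d(r)=\mathbb E\cos(r\theta_1)$. We write $\mathcal F\lambda(t)=\int e^{\iota\langle t,y\rangle}d\lambda(y)$, and $\|\cdot\|_f$ is the $L^2$ norm under the uniform probability on $\{\|t\|=f\}$.

Our estimators use two independent batches of $n$ samples. The first is used for PCA. The empirical characteristic function of the second is $\psi_n$.

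## 2 Our Proposal: Model Order and Center Estimation from One Sphere of Frequencies

### 2.1 Algorithm

The characteristic function of $\xi_i$ is $h_i(\|t\|)$, where $h_i(f)=\mathbb E\,\Omega_D(f\|\xi_i\|)$. Hence

$$\mathbb E\,e^{\iota\langle t,x\rangle}=\sum_{i=1}^k w_ih_i(f)\,e^{\iota\langle t,\mu_i\rangle}\qquad\text{whenever }\|t\|=f.\tag{3}$$

On one sphere, the measurement is therefore already a line spectrum, and no division is needed. The median condition keeps its amplitudes away from zero.

**Proposition 1.** *There is an absolute constant $c_0\in(0,1/8]$ such that (2) implies $h_i(f)\ge\frac14e^{-f^2}$ for $0\le f\le c_0\sqrt D$.*

Subspace methods arrange the measurements in a Hankel matrix, which requires a grid of frequencies. A sphere contains no such grid. It does contain the sum of three spheres lying in mutually orthogonal subspaces. On this set, (3) factorizes as if the three projections of $x$ were independent given $z$, although in general they are not.

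---

**Algorithm 1: Model Order Selection and Center Estimation**

**input:** the two batches, $K$ and $\delta$.

1. Compute the matrix $\hat M$ in (6). Let $V_1,V_2,V_3\in\mathbb R^{D\times d}$ be consecutive blocks of its orthonormal eigenvectors, in decreasing order of eigenvalue. Fix an orthogonal $3\times3$ matrix $O$ with first column $(1,1,1)^{\mathrm T}/\sqrt3$, and set $Q_a=\sum_bO_{ab}V_b$.
2. Draw $s_1,\dots,s_m$ independently and uniformly on the sphere of radius $f$ in $\mathbb R^d$. For $\|u\|=f'$, define
$$\hat T_u=\frac1m\big[\psi_n(Q_1s_p-Q_2s_q+Q_3u)\big]_{p,q\le m}.$$
3. Let $\hat k$ be the number of singular values of $\hat T_{f'e_1}$ that exceed $\sigma$.
4. *(Subroutine.)* Given $v\ne0$, put $u=f'v/\|v\|$. Let $U_1,U_2$ hold the $\hat k$ leading left and right singular vectors of $\hat T_{-u}$. Compute $\|v\|\arg(z)/(2f')$ for each eigenvalue $z$ of $(U_1^*\hat T_{-u}U_2)^{-1}U_1^*\hat T_uU_2$. Sort these numbers as $\hat p_1(v)\le\dots\le\hat p_{\hat k}(v)$.
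5. For each of $L$ independent uniform unit vectors $v$, form a candidate set with points
$$\hat y_i=\zeta^{-1}\big(\hat p_i(v+\zeta e_l)-\hat p_i(v)\big)_{l\le d},\qquad i\le\hat k.$$
Keep the candidate whose median Hausdorff distance to the $L$ candidates is smallest.

**output:** $\hat k$ and the centers $\hat\mu_i=\sqrt3\,V_1\hat y_i$.

---

Several ingredients have precedents. Anandkumar et al. (2012) split a spherical Gaussian into three independent views. Huang & Kakade (2015) use three-way arrays of random Fourier measurements. Step 4 is a matrix pencil (Hua & Sarkar, 1990), and pairing by nearby directions follows Kalai et al. (2010).

### 2.2 Parameter Setup of Algorithm 1

For sufficiently large absolute constants $C_1$ and $C_2$, chosen in this order, set

$$d=K+2,\qquad f=c_0\sqrt K,\qquad f'=\frac{c_0}{\sqrt K},\qquad \zeta=\frac1{2K^2\sqrt d},$$

$$m=\lceil C_1^K\ell\rceil,\qquad L=2\lceil C_1\ell\rceil+1,\qquad\sigma=C_2\sqrt{K\ell/n}.$$

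Since $Q_a^{\mathrm T}Q_b=\delta_{ab}I$, every frequency in Step 2 has norm $f_*=\sqrt{2f^2+f'^2}\le c_0\sqrt{3K}$.

### 2.3 Time and Sampling Complexity of Algorithm 1

The algorithm forms $O(K\ell)$ matrices of size $m\times m$. With the usual cubic cost for eigendecompositions, it takes $O(nD^2+D^3)+n\,e^{O(K)}\ell^4$ operations.

**Theorem 1.** *Let $D\ge3K+6$. For every mixture in $\mathcal M$, Algorithm 1 returns $\hat k\le k$ with probability at least $1-\delta$. Suppose that the mixture lies in $\mathcal M(w,\Delta)$ and*

$$n\ge\frac{C(D+\ell)}{w^2\Delta^4}+\frac{\ell}{w^2(c\sqrt K\Delta)^{4K-4}}.\tag{4}$$

*Then, with probability at least $1-\delta$, we have $\hat k=k$ and*

$$d_H\big(\{\hat\mu_i\},\{\mu_i\}\big)\le C\Big(\frac{D+\ell}{w^2n}\Big)^{1/4}+\frac{\sqrt{\ell/n}}{w(c\sqrt K\Delta)^{2K-2}}.\tag{5}$$

*In particular, after adjusting the absolute constants, (4) with exponent $4K-2$ gives $d_H\le\Delta/4$.*

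**Remark 1.** The theorem covers spherical Gaussian components with unknown, unequal variances. On the line, two such components can require order $\Delta^{-12}$ samples (Hardt & Price, 2015). Here the exponent is $6$, and by Theorem 4 it is already $6$ in the plane.

## 3 PCA-based Dimension Reduction without Moments

Ordinary PCA (Vempala & Wang, 2002) can fail under (2), because the covariance need not exist. We use instead

$$\hat M=\frac1n\sum_{j=1}^n\kappa(x_j)\,x_jx_j^{\mathrm T},\qquad\kappa(x)=\Omega_{D+4}(c_0\|x\|).\tag{6}$$

This weight makes each summand bounded. Moreover, up to a multiple of the identity, each summand is a superposition of plane waves of frequency $c_0$. Identity (3) then shows that the weighting does not bias the principal subspace.

**Theorem 2.** *Let $\mathcal V$ be spanned by the $\min(K,D)$ leading eigenvectors of $\hat M$, and suppose that $\epsilon=\sqrt{(D+\ell)/n}\le1$. Each of the following holds with probability at least $1-\delta/4$.*

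*(a) For a mixture in $\mathcal M$, $\max_iw_i\operatorname{dist}(\mu_i,\mathcal V)^2\le CK\epsilon$.*

*(b) If also $\min_iw_i\ge w$ and $\epsilon\le cw$, then $\max_i\operatorname{dist}(\mu_i,\mathcal V)^2\le C\epsilon/w$.*

## 4 Resolution Limit in Every Dimension

### 4.1 Upper Bounds

In low dimension there is no room for the three views. The next theorem replaces them. It gives the exponents of P. Liu & Zhang (2021) from the boundary of the frequency ball alone.

**Theorem 3.** *Fix $N\ge1$, $d\ge2$ and $R\ge1$. There is $f_0>0$, depending only on these parameters, with the following property. Let $0<f\le f_0$. Let $\lambda$ be a signed measure carried by a set $Y$ of at most $N+1$ points in the ball $B_R\subset\mathbb R^d$. Then there is a $1$-Lipschitz function $\omega$ on $B_R$, with $\max(\frac12,1-f^2R^2)\le\omega\le1$, such that*

$$\Big|\int_A\omega\,d\lambda\Big|\le C_{N,d,R}\,\frac{\|\mathcal F\lambda\|_f}{(f\rho)^N}\tag{7}$$

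*whenever $A\subset Y$, $0<\rho\le2R$ and $\operatorname{dist}(A,Y\setminus A)\ge\rho$.*

The usual proof of such a bound multiplies together one vanishing factor for each point. This fails here, because products of plane waves leave the sphere. We use instead a version of the similarity principle for generalized analytic functions (Vekua, 1962). Single-frequency recovery of point sources has been studied by El Badia & Nara (2011). Complex moments, which are the limit $f\to0$ of our test functions, are used for a known kernel by Hundrieser et al. (2025).

**Theorem 4.** *For every $D\ge2$, there are estimators with the following guarantees, each holding with probability at least $1-\delta$.*

*(a) On $\mathcal M$, we have $\hat k\le k$. On $\mathcal M(w,\Delta)$, we have $\hat k=k$ if*

$$n\ge\frac{C(D+\ell)}{w^2\Delta^4}+\frac{C_K\,\ell}{w^2\Delta^{4K-4}}.$$

*With exponent $4K-2$, we also have $d_H(\{\hat\mu_i\},\{\mu_i\})\le\Delta/4$.*

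*(b) Consider a mixture in $\mathcal M$, with no condition on its weights or separation. Suppose that all $\xi_i$ have the same law, or alternatively that $\mathbb E\|\xi_i\|^2\le D$ for all $i$. In each of these two models,*

$$W_1(\hat\nu,\nu)\le C_K\Big[\Big(\frac{D+\ell}n\Big)^{1/4}+\Big(\frac\ell n\Big)^{1/(4K-2)}\Big].$$

**Remark 2.** The rate in (b) is optimal already for Gaussian components (Doss et al., 2023). Some extra condition is needed to estimate the weights. The mixtures $0.4\delta_{\mu_1}+0.4\delta_{\mu_2}+0.2\,\mathcal N(\mu_i,T^2I)$, for $i=1,2$, lie in $\mathcal M$ and have different weights. They become indistinguishable as $T\to\infty$.

### 4.2 Lower Bounds

**Theorem 5.** *Suppose that an estimator satisfies $\hat k\le k$ on $\mathcal M$ and $\hat k=k$ on $\mathcal M(w,\Delta)$, each with probability at least $0.9$. Then its sample size satisfies*

$$n\ge\frac{cD}{w^2\Delta^4}+\frac1{w^2\big(C\sqrt{\min(K,D)}\,\Delta\big)^{4K-4}}.$$

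*If $w\le16^{-K}$, attaining $d_H\le\Delta/4$ on $\mathcal M(w,\Delta)$ with probability $0.9$ requires the same bound with exponent $4K-2$. For $D\ge K$, both bounds hold even when all $\xi_i$ are known to be $\mathcal N(0,I)$.*

The Gaussian bound for the order is essentially that of Gassiat & Naulet (2026). We include a proof to check that the hard instances satisfy (2). The case $D<K$ shows that Theorem 1 cannot hold with absolute constants when $D=o(K)$.

## 5 Conclusions and Discussions

In dimension at least two, spherical symmetry and a bound on the scale are enough to attain the Gaussian resolution exponents. When $D\ge3K+6$, they also give the Gaussian dependence on $K$, through an algorithm that is linear in $n$.

Some questions remain open. For $2\le D<3K+6$, we have not determined the optimal dependence on $K$, and the estimators of Theorem 4 require a nonconvex search. We assume bounded centers, which Gassiat & Naulet (2026) do not need in the Gaussian case. Finally, our results do not cover an unknown shape matrix.

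## A Standard Facts and Proof of Proposition 1

We use two standard facts. First, let $Y_1,\dots,Y_n$ be i.i.d. vectors of norm at most one in a Hilbert space. The variance bound and McDiarmid's inequality give, with probability at least $1-\delta$,

$$\Big\|\frac1n\sum_jY_j-\mathbb EY_1\Big\|\le\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}.\tag{8}$$

Second, for a uniform unit vector $v\in\mathbb R^d$ and $y\ne0$,

$$\mathbb P\big(|\langle v,y\rangle|\le s\|y\|\big)\le s\sqrt d.\tag{9}$$

*Proof of Proposition 1.* Put $q=D/2-1$, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_q$. We use the classical formulas

$$\Omega_D(r)=\Gamma(q+1)(2/r)^qJ_q(r)=\prod_l\Big(1-\frac{r^2}{j_l^2}\Big),\qquad\sum_lj_l^{-2}=\frac1{2D},$$

together with $|J_q|\le1$ and $j_1>\max(q,2)\ge D/4$.

Since $1-s\ge e^{-2s}$ on $[0,1/4]$, we have $\Omega_D(r)\ge e^{-r^2/D}$ for $0\le r\le D/8$.

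The function $\Omega_D$ can be negative only for $r>q$. Stirling's formula therefore gives $\Omega_D\ge-C\sqrt D(2/e)^{D/2}$. Also $\Omega_D(r)=\mathbb EJ_0\big(r\sqrt{\theta_1^2+\theta_2^2}\big)\ge\min J_0>-0.41$. These two bounds give an absolute $c_1>0$ such that $\Omega_D\ge-\frac12e^{-c_1D}$ for all $D\ge2$.

Take $c_0=\min(1/8,\sqrt{c_1})$. For $f\le c_0\sqrt D$, splitting on the event $\|\xi_i\|\le\sqrt D$ gives

$$h_i(f)\ge\tfrac12e^{-f^2}-\tfrac14e^{-c_1D}\ge\tfrac14e^{-f^2}.\qquad\square$$

In particular, $h_i(f)\ge1/5$ for $f\le c_0$.

## B Proof of Theorem 2

We may assume $D>K$. Since $\Omega_D'(r)=-r\Omega_{D+2}(r)/D$, computing the Hessian of $\Omega_D(c_0\|x\|)$ in two ways gives

$$\frac{c_0^2}{D(D+2)}\kappa(x)xx^{\mathrm T}=\frac{\Omega_{D+2}(c_0\|x\|)}D\,I-\mathbb E_\theta\big[\theta\theta^{\mathrm T}e^{\iota c_0\langle\theta,x\rangle}\big].\tag{10}$$

**Boundedness.** Taking traces yields $r^2\Omega_{D+4}(r)=D(D+2)(\Omega_{D+2}-\Omega_D)(r)$. The density of $\theta_1$ in dimension $D+2$, relative to its density in dimension $D$, is $D(1-\theta_1^2)/(D-1)$. Hence

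$$|\Omega_{D+2}-\Omega_D|\le\frac{\mathbb E|1-D\theta_1^2|}{D-1}\le\frac2{D-1}.$$

It follows that $|\kappa(x)|\,\|x\|^2\le CD$.

**Expectation.** By (3) and (10), there is a real $\alpha$ such that

$$M:=\mathbb E\hat M=\alpha I+\sum_iw_ih_i(c_0)\kappa(\mu_i)\mu_i\mu_i^{\mathrm T}.$$

Put $S=\sum_iw_i\mu_i\mu_i^{\mathrm T}$. We have $\kappa(\mu_i)\ge1-c_0^2\|\mu_i\|^2/(2D+8)\ge1/2$. Thus $M-\alpha I\succeq S/10$.

**Deviation.** Let $\Lambda$ be a fixed matrix with $\Lambda\succeq I$ and $\Lambda\succeq\mu_i\mu_i^{\mathrm T}$ for all $i$. Write $x=\mu_z+\rho\theta$, with $\theta$ uniform on the unit sphere. Then $|\kappa(x)|\rho^2\le2|\kappa(x)|\|x\|^2+2\|\mu_z\|^2\le CD$, so

$$|\kappa(x)|\langle v,x\rangle^2\le2\langle v,\mu_z\rangle^2+CD\langle v,\theta\rangle^2.$$

The right side has subexponential norm at most $Cv^{\mathrm T}\Lambda v$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of the norm $(v^{\mathrm T}\Lambda v)^{1/2}$, with at most $9^D$ points. With probability at least $1-\delta/4$,

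$$|v^{\mathrm T}(\hat M-M)v|\le C\epsilon\,v^{\mathrm T}\Lambda v\qquad\text{for all }v.$$

**Conclusion.** Let $\beta$ be the maximum of $v^{\mathrm T}\Lambda v$ over unit vectors orthogonal to all centers. The Courant–Fischer theorem gives $\lambda_{K+1}(\hat M)\le\alpha+C\epsilon\beta$. Every unit vector $v\perp\mathcal V$ has $v^{\mathrm T}\hat Mv\le\lambda_{K+1}(\hat M)$, and therefore

$$v^{\mathrm T}Sv\le C\epsilon\,(\beta+v^{\mathrm T}\Lambda v).$$

For (a), take $\Lambda=KI$. For (b), take $\Lambda=I+S/w$. Then $\beta=1$, and the term $C\epsilon\,v^{\mathrm T}Sv/w$ can be absorbed on the left when $\epsilon\le cw$. In both cases, use $w_i\langle v,\mu_i\rangle^2\le v^{\mathrm T}Sv$ and maximize over $v$. $\square$

## C Proof of Theorem 1

### C.1 Conditioning of the Random Frequencies

We use two known results.

- *Gassiat & Naulet (2026, Theorem 1 and Section 1.1).* Let $y_1,\dots,y_k$ be $\eta$-separated points of a Euclidean space, with $\eta\sqrt k<1$. Then $\lambda_{\min}\big([e^{-\|y_i-y_j\|^2/2}]\big)\ge e^{-26k}k^{-2}(\eta\sqrt k)^{2k-2}$.
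- *Nazarov (1993).* Let $p(r)=\sum_{j\le K}b_je^{\iota\omega_jr}$ with real $\omega_j$. For an interval $I$ and a subset $E\subset I$ of positive measure, $\sup_I|p|\le(C|I|/|E|)^{K-1}\sup_E|p|$.

**Lemma 1.** *Let $y_1,\dots,y_k\in\mathbb R^{K+2}$ be $\Delta/2$-separated, with $k\le K$ and $\sqrt K\Delta\le1$. Put $\Phi=m^{-1/2}[e^{\iota\langle s_p,y_i\rangle}]_{p,i}$. With probability at least $1-\delta/8$, we have $\sigma_{\min}(\Phi)^2\ge(c\sqrt K\Delta)^{2K-2}$.*

*Proof.* Adding distant points can only decrease $\sigma_{\min}$, so assume $k=K$. Identify a $K$-dimensional subspace containing the points with $\mathbb R^K$. For $b\in\mathbb C^K$, put $F(s)=\sum_ib_ie^{\iota\langle s,y_i\rangle}$. Let $A(s_0,r)$ be the average of $|F|^2$ over the ball $B(s_0,r)\subset\mathbb R^K$.

The uniform law on a sphere in $\mathbb R^{K+2}$ projects to the uniform law on a ball in $\mathbb R^K$. Hence $\mathbb E\|\Phi b\|^2=A(0,f)$.

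Fix $s_0$ and a unit vector $\theta\in\mathbb R^K$. Let $a(\theta)$ be the average of $|F(s_0+r\theta)|^2$ over $r\in[f/2,f]$. On at least half of this interval, $|F(s_0+r\theta)|^2\le2a(\theta)$. Nazarov's inequality gives

$$|F(s_0+r\theta)|^2\le C^K(1+r/f)^{2K}a(\theta)\qquad(r\ge0).$$

Polar coordinates give $\mathbb E_\theta a(\theta)\le2^KA(s_0,f)$. Therefore

$$\mathbb E_\theta|F(s_0+r\theta)|^2\le C^K(1+r/f)^{2K}A(s_0,f).\tag{11}$$

Let $G\sim\mathcal N(0,I_K)$. Apply (11) with $s_0=0$ and $r=\|G\|$. Since $\mathbb E\|G\|^{2K}\le(3K)^K$ and $f=c_0\sqrt K$, we obtain $\mathbb E|F(G)|^2\le C^KA(0,f)$. The left side is the quadratic form of the Gaussian kernel matrix. Thus

$$\Gamma:=\mathbb E\,\Phi^*\Phi\succeq(c\sqrt K\Delta)^{2K-2}I.$$

Next let $\|s\|\le f$. Applying (11) first with $s_0=s$ and $r=0$, and then with $s_0=0$ and $r\le2f$, gives

$$|F(s)|^2\le C^KA(s,f)\le(2C)^KA(0,2f)\le C'^K\,b^*\Gamma b.$$

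So $\Gamma^{-1/2}\Phi^*\Phi\,\Gamma^{-1/2}$ is an average of $m$ independent positive semidefinite matrices with mean $I$ and norm at most $C'^K$. By the matrix Chernoff bound (Tropp, 2012), its least eigenvalue is below $1/2$ with probability at most $Ke^{-m/(8C'^K)}$. This is at most $\delta/8$ when $C_1$ is large. $\square$

### C.2 The Model Order

Condition on the first batch and on the random choices of the algorithm. Put $y_i^a=Q_a^{\mathrm T}\mu_i$ and $a_i=w_ih_i(f_*)$. Let $\Phi_a$ be the matrix of Lemma 1 for the points $y_i^a$. By (3),

$$T_u:=\mathbb E\hat T_u=\Phi_1\operatorname{diag}\big(a_ie^{\iota\langle u,y_i^3\rangle}\big)\Phi_2^*.$$

Each $\hat T_u$ is an average of $n$ independent matrices of Frobenius norm one. By (8) and a union bound, with probability at least $1-\delta/4$, all $O(K\ell)$ matrices used satisfy $\|\hat T_u-T_u\|\le\sigma$. Since $T_u$ has rank at most $k$, this gives $\hat k\le k$.

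Now assume (4). By Theorem 2(b), with probability at least $1-\delta/4$, the residuals $r_i=\mu_i-V_1V_1^{\mathrm T}\mu_i$ satisfy

$$\|r_i\|\le\eta:=C\Big(\frac{D+\ell}{w^2n}\Big)^{1/4}\le\frac\Delta{48}.$$

Since $y_i^a=V_1^{\mathrm T}\mu_i/\sqrt3+Q_a^{\mathrm T}r_i$, we have

$$\|\sqrt3\,V_1y_i^a-\mu_i\|\le3\eta.\tag{12}$$

In each view, the points are therefore separated by at least $7\Delta/(8\sqrt3)\ge\Delta/2$.

Proposition 1 gives $a_i\ge we^{-K}/4$. Apply Lemma 1 to the first two views. With probability at least $1-\delta/4$,

$$\gamma:=(\min_ia_i)\,\sigma_{\min}(\Phi_1)\,\sigma_{\min}(\Phi_2)\ge w(c\sqrt K\Delta)^{2K-2}.$$

Every $T_u$ has $k$-th singular value at least $\gamma$. Fixed powers of $K$ can be absorbed into $c^{2K-2}$. Hence (4), with a small enough $c$, ensures $\sigma\le\gamma/(64K)$. Weyl's inequality now gives $\hat k=k$.

### C.3 The Centers

Consider one call of Step 4. We have

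$$\|(I-U_1U_1^*)T_{-u}\|\le\sigma_{k+1}(\hat T_{-u})+\sigma\le2\sigma.$$

Thus every unit vector in the range of $\Phi_1$, which is the range of $T_{-u}$, lies within $2\sigma/\gamma$ of the range of $U_1$. The same holds for $\Phi_2$ and $U_2$. So $B_a=U_a^*\Phi_a$ satisfies $\sigma_{\min}(B_a)\ge\sigma_{\min}(\Phi_a)/2$.

Put $H=\operatorname{diag}(a_ie^{-\iota\langle u,y_i^3\rangle})$ and $Z=\operatorname{diag}(e^{2\iota\langle u,y_i^3\rangle})$. Then

$$U_1^*\hat T_{-u}U_2=B_1H(I+E_-)B_2^*,\qquad U_1^*\hat T_uU_2=B_1H(Z+E_+)B_2^*,$$

where $\|E_\pm\|\le4\sigma/\gamma$. The matrix in Step 4 is therefore similar to $(I+E_-)^{-1}(Z+E_+)=Z+E$, with $\|E\|\le16\sigma/\gamma$.

By the Bauer–Fike theorem and continuity along $Z+tE$, its eigenvalues can be matched to those of $Z$ with error at most $2K\|E\|\le1/2$. There is no aliasing, because $|2\langle u,y_i^3\rangle|\le2c_0\le1/4$. Sorting does not increase the largest matching error. Hence, for $\|v\|\le2$, the list $\hat p_i(v)$ approximates the sorted list of the $\langle v,y_i^3\rangle$ within $CK^{3/2}\sigma/\gamma$.

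Call a unit vector $v$ *good* if $|\langle v,y_i^3-y_j^3\rangle|>\zeta\|y_i^3-y_j^3\|$ for all $i\ne j$. By (9), this has probability at least $3/4$. For a good $v$, the directions $v$ and $v+\zeta e_l$ put the points in the same order. Its candidate is then within

$$\eta'=C\sqrt d\,\zeta^{-1}K^{3/2}\sigma/\gamma\le CK^5\sigma/\gamma$$

of $\{y_i^3\}$ in Hausdorff distance.

By Hoeffding's inequality, more than half of the $L$ directions are good with probability at least $1-\delta/4$. The selected candidate then has median distance at most $2\eta'$, so it is within $2\eta'$ of a good candidate. By (12), the final error is at most $3\eta+3\sqrt3\eta'$. This gives (5). The four failure probabilities sum to at most $\delta$. $\square$

## D Proof of Theorem 3

### D.1 Interpolation at One Frequency in the Plane

Identify $\mathbb R^2$ with $\mathbb C$, and put $b=f/2\le1$. For $l\ge0$, define

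$$u_l(z)=\sum_{j\ge0}\frac{l!\,(-b^2)^j}{j!\,(l+j)!}z^{l+j}\bar z^j=l!\,b^{-l}J_l(f|z|)e^{\iota l\arg z}.$$

By the Jacobi–Anger expansion, $u_l$ and $\bar u_l$ are averages of the waves $e^{\iota\langle t,z\rangle}$ over $\|t\|=f$, against densities of modulus $l!\,b^{-l}$. The series gives

$$\bar\partial u_l=-\frac{b^2}{l+1}u_{l+1},\qquad\partial u_{l+1}=(l+1)u_l.$$

Let $P(z)=\sum_{l=0}^N(\alpha_l,\beta_l)z^l$ be a $\mathbb C^2$-valued polynomial, and let $\|P\|$ be the Euclidean norm of its coefficients. Define

$$W_P=\sum_{l=0}^N\Big(\alpha_lu_l+\frac b{l+1}\overline{\beta_lu_{l+1}},\ \ \beta_lu_l-\frac b{l+1}\overline{\alpha_lu_{l+1}}\Big).$$

The map $P\mapsto W_P$ is real-linear. With the real-linear isometry $\mathcal J(v_1,v_2)=(\bar v_2,-\bar v_1)$, we have

$$\bar\partial W_P=b\,\mathcal JW_P,\qquad\sup_{|z|\le3}|W_P-P|\le C_Nb\|P\|.\tag{13}$$

Put $\Psi=W_{(1,0)}$. Its first coordinate is $J_0(f|z|)$, and $|\Psi|\le2$.

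**Lemma 2.** *For each $N\ge0$ there is $b_N>0$ such that the following holds for $b\le b_N$. Let $z_0,\dots,z_N$ be distinct points of the closed unit disc, and put $p(z)=\prod_j(z-z_j)$. Let $\chi$ be real, smooth, supported in $|z|<2$, and constant near each $z_j$. Then there is $P$ of degree at most $N$ such that*

$$W_P(z_j)=\chi(z_j)\Psi(z_j)\ \text{ for all }j,\qquad\|P\|\le C_N\int\frac{|\bar\partial\chi|}{|p|}.$$

*Proof.* We first show that any $P$ satisfying the interpolation conditions obeys the bound. The function $G=(W_P-\chi\Psi)/p$ is bounded on $\mathbb D=\{|z|<3\}$ and smooth away from the $z_j$. Since $\chi$ is real, (13) gives

$$|\bar\partial G|\le b|G|+2|\bar\partial\chi|/|p|.\tag{14}$$

Both $G$ and $\bar\partial G$ are bounded. The Stokes and Cauchy–Pompeiu formulas therefore apply, by removing small discs around the $z_j$ and letting their radii tend to zero. Put $I=\int_{\mathbb D}|\bar\partial G|$.

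On $\partial\mathbb D$ we have $\chi=0$ and $|p|\ge1$, so $|G-P/p|\le C_Nb\|P\|$. Stokes' formula gives $|\oint_{\partial\mathbb D}z^lG\,dz|\le2\cdot3^lI$. Hence the coefficients of the expansion $P/p=\sum_{l\ge0}m_lz^{-l-1}$ at infinity satisfy

$$|m_l|\le C_N(I+b\|P\|),\qquad0\le l\le N.$$

The polynomial $P$ is the polynomial part of $p\sum_{l\le N}m_lz^{-l-1}$, and the coefficients of $p$ have modulus at most $2^{N+1}$. Thus $\|P\|\le C_N(I+b\|P\|)$. For small $b$, this gives $\|P\|\le C_NI$.

Next, integrate the Cauchy–Pompeiu formula for $G(z)$ over $z\in\mathbb D$. The integral $\int_{\mathbb D}|z-z'|^{-1}dA(z)$ is bounded uniformly in $z'$, so

$$\int_{\mathbb D}|G|\le C\Big(\sup_{\partial\mathbb D}|G|+I\Big)\le C_NI.$$

Integrating (14) yields $I\le C_NbI+2\int|\bar\partial\chi|/|p|$. For small $b$, the claimed bound follows. None of the constants depends on the points.

Taking $\chi=0$ shows that the real-linear map $P\mapsto(W_P(z_j))_j$ is injective. Its domain and target both have real dimension $4(N+1)$. It is therefore surjective, which proves existence. $\square$

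### D.2 Completion of the Proof

By scaling, take $R=1$. Choose $f_0\le1/2$ so that Lemma 2 applies to every degree up to $N$. Since $f\rho\le1$, the right side of (7) increases with $N$. We may thus assume $|Y|=N+1$.

Suppose first that $d=2$. Choose a smooth $\chi$ that equals $1$ within distance $\rho/5$ of $A$, vanishes beyond distance $2\rho/5$, and has $|\nabla\chi|\le C/\rho$. Its gradient is supported on a set of area at most $C_N\rho^2$, on which $|p|\ge(\rho/5)^{N+1}$. Lemma 2 gives an interpolant with $\|P\|\le C_N\rho^{-N}$.

The first coordinate of $W_P$ equals $\omega(z)=J_0(f|z|)$ on $A$ and vanishes on $Y\setminus A$. It is an average of plane waves of frequency $f$, against a density bounded by $C_Nf^{-N}\|P\|$. Integrating it against $\lambda$ and applying the Cauchy–Schwarz inequality proves (7).

For $d>2$, let $\Pi$ be the projection onto a uniformly random plane. By (9), with probability at least $3/4$, it shrinks no distance in $Y$ by more than the factor $2(N+1)^2\sqrt d$. By Markov's inequality, with probability at least $1/2$, the mean of $|\mathcal F\lambda|^2$ on the circle of radius $f$ in this plane is at most $2\|\mathcal F\lambda\|_f^2$. Fix a plane with both properties and apply the planar case to the projection of $\lambda$. This gives (7) with $\omega(y)=J_0(f\|\Pi y\|)$, which has the stated properties. $\square$

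## E Proof of Theorem 4

In this appendix, put $d=\min(K,D)\ge2$. Let $V\in\mathbb R^{D\times d}$ be an orthonormal basis of $\mathcal V$, and write $y_i=V^{\mathrm T}\mu_i$ and $\nu_V=\sum_iw_i\delta_{y_i}$. Fix $f\le c_0$, depending only on $K$, for which Theorem 3 holds with $N=2K-2$ and with $N=2K-1$. Put $\sigma=3\sqrt{\ell/n}$. We estimate in $\mathbb R^d$ and map the result back by $V$.

**Part (a).** Let $\lambda_0=\sum_iw_ih_i(f)\delta_{y_i}$. By (3) and (8), with probability at least $1-\delta/2$,

$$\|\psi_n(V\cdot)-\mathcal F\lambda_0\|_f\le\sigma.$$

Among nonnegative measures on $B_R$ of mass at most one that satisfy this inequality, choose $\lambda_1$ with the fewest atoms. Let $\hat k$ be their number. This is the admissible-measure principle of P. Liu & Zhang (2021), applied on a sphere. On the event above, $\hat k\le k$, and $\lambda=\lambda_0-\lambda_1$ satisfies $\|\mathcal F\lambda\|_f\le2\sigma$.

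Under the stated sample size, Theorem 2(b) gives $\operatorname{dist}(\mu_i,\mathcal V)\le\Delta/8$. The $y_i$ are then $3\Delta/4$-separated. Suppose that some $y_i$ has no atom of $\lambda_1$ within distance $\Delta/8$. Applying (7) with $A=\{y_i\}$ gives

$$w/10\le C_K\,\sigma\,\Delta^{-N}.\tag{15}$$

Here we may always take $N=2K-1$, and we may take $N=2K-2$ if $\hat k<k$.

If $\hat k<k$, such a $y_i$ exists, and (15) contradicts the sample size with exponent $4K-4$. With exponent $4K-2$, no such $y_i$ exists. Each of the $k$ disjoint balls $B(y_i,\Delta/8)$ then contains exactly one atom of $\lambda_1$, and there are no other atoms. Adding the projection error gives $d_H\le\Delta/4$.

**Part (b).** We may assume $\epsilon\le1$ and $\sigma\le1$, since otherwise $W_1\le2R$ suffices. By Theorem 2(a), projecting $\nu$ onto $\mathcal V$ costs at most $CK\sqrt\epsilon$ in $W_1$. It remains to estimate $\nu_V$ within $C_K\sigma^{1/N}$, where $N=2K-1\ge3$.

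Take a minimum spanning tree of a finite set $Y$. Removing an edge $e$ of length $\rho_e$ cuts off a set $A_e$ from the root, and $\operatorname{dist}(A_e,Y\setminus A_e)=\rho_e$. For any signed measure $\lambda'$ on $Y$, summation by parts gives

$$\Big|\int\varphi\,d\lambda'\Big|\le\|\varphi\|_\infty|\lambda'(Y)|+\operatorname{Lip}(\varphi)\sum_e\rho_e|\lambda'(A_e)|.\tag{16}$$

*A common law.* Here $\lambda_0=h\nu_V$ with $h\ge1/5$. Let $\hat h$ be the mass of $\lambda_1$, and write $\lambda_1=\hat h\hat\nu$ with $\hat\nu$ a probability measure on $B_R$. Put $\lambda'=\omega\lambda$. Theorem 3 gives $|\lambda'(Y)|\le C_K\sigma$ and

$$\rho_e|\lambda'(A_e)|\le C_K\rho_e\min(1,\sigma\rho_e^{-N})\le C_K\sigma^{1/N}.$$

Applying (16) to $\varphi/\omega$ shows that $|\int\varphi\,d\lambda|\le C_K\sigma^{1/N}$ for every $1$-Lipschitz $\varphi$ bounded by $R$ on $B_R$. Taking $\varphi=1$ bounds $|\hat h-h|$. The identity $h(\nu_V-\hat\nu)=\lambda+(\hat h-h)\hat\nu$ and Kantorovich duality finish this case.

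*Bounded variances.* Put $f_l=2^{-l}f$ for $l\ge1$. Then $h_i(f_l)\in[1-f_l^2,1]$. Choose a probability measure $\hat\nu=\sum_{i\le K}\hat w_i\delta_{\hat y_i}$ on $B_R$ and numbers $\hat h_{il}\in[1-f_l^2,1]$ such that

$$\sum_{l\ge1}2^{-l}\Big\|\psi_n(V\cdot)-\sum_i\hat w_i\hat h_{il}e^{\iota\langle\cdot,\hat y_i\rangle}\Big\|_{f_l}^2\le\sigma^2.$$

By (8), the true parameters satisfy this inequality with probability at least $1-\delta/2$. On that event, the true and fitted signals differ by at most $2^{1+l/2}\sigma$ in $\|\cdot\|_{f_l}$.

Apply Theorem 3 at frequency $f_l$, with $Y=\{y_i\}\cup\{\hat y_i\}$. The factors $h_i(f_l)$, $\hat h_{il}$ and $\omega$ all differ from $1$ by at most $C_K4^{-l}$. Writing $s=\sigma\rho_e^{-N}$, we obtain

$$|(\nu_V-\hat\nu)(A_e)|\le C_K\big(4^{-l}+2^{l(N+1/2)}s\big).$$

If $s<1$, choose $l$ with $s^{-1/(2N)}\le2^l\le2s^{-1/(2N)}$. Since $N\ge3$, the right side is at most $C_Ks^{1/N}$. This bound is trivial for $s\ge1$. Thus $\rho_e|(\nu_V-\hat\nu)(A_e)|\le C_K\sigma^{1/N}$ for every edge, and (16) finishes the proof. $\square$

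## F Proof of Theorem 5

**The dimension term.** Compare $\mathcal N(0,I)$ with the Gaussian mixture whose center is $av$. Here $v$ is a uniform unit vector, drawn once. The scalar $a$ equals $(1-w)\Delta$ with probability $w$, and $-w\Delta$ otherwise. Then $\mathbb Ea=0$, $\mathbb Ea^2\le w\Delta^2$ and $|a|\le1$. Using independent copies $a',v'$ and $e^s\le1+s+s^2$ for $|s|\le1$, the laws of the $n$ samples satisfy

$$1+\chi^2=\mathbb E_{v,v'}\big(\mathbb E_{a,a'}e^{aa'\langle v,v'\rangle}\big)^n\le\mathbb Ee^{nw^2\Delta^4\langle v,v'\rangle^2}\le\Big(1-\frac{2nw^2\Delta^4}D\Big)^{-1/2},$$

provided that $2nw^2\Delta^4<D$. The last step holds because the even moments of $\sqrt D\langle v,v'\rangle$ are at most those of a standard Gaussian. Either task distinguishes the two hypotheses, so it requires $n\ge cD/(w^2\Delta^4)$.

**Two close mixing distributions.** Following the moment-matching method (Wu & Yang, 2020; X. Liu & Zhang, 2026), we construct $\nu,\nu'$ on $I=[-K\Delta,K\Delta]\subset[-R,R]$ such that

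$$\Big|\int\varphi\,d(\nu-\nu')\Big|\le w(4\Delta)^N\sup_I|\varphi^{(N)}|\qquad\text{for all smooth real }\varphi.\tag{17}$$

For the order, take $N=2K-2$. Let $\nu$ have $K$ atoms spaced by $\Delta$, with weight $w$ at one end and equal weights elsewhere. Let $\nu'$ be its $(K-1)$-point Gauss quadrature. The quadrature error is $\varphi^{(N)}(s)\int\pi^2d\nu/N!$ for some $s\in I$, where $\pi$ is the monic polynomial of degree $K-1$ with least $L^2(\nu)$ norm. Comparing with the monic polynomial that vanishes at the other $K-1$ atoms gives $\int\pi^2d\nu\le w((K-1)!)^2\Delta^N$. This proves (17).

For the centers, take $N=2K-1$ and $\tau=4^Nw\le1$. Consider the divided difference at the $2K$ nodes $0,1,\dots,N-1,N-1+\tau$. Its coefficients alternate in sign, and each has modulus at least $1/N!$. Its positive and negative parts have a common mass $Z$. The last coefficient is at least $1/(\tau N!)$. For $j\le N-1$, the $j$-th has modulus at most $\binom{N-1}j/(\tau(N-1)!)$. Hence

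$$\frac1{\tau N!}\le Z\le\frac{4^N}{\tau N!}.$$

Divide the two parts by $Z$, dilate them by $\Delta$, and translate them into $I$. This gives two $\Delta$-separated probability measures, each with $K$ atoms of weight at least $w$. Their supports are at Hausdorff distance at least $\Delta$. The mean value theorem for divided differences gives (17).

Place each pair on the first coordinate axis, and convolve with a common spherical density $g$ to obtain densities $p,p'$. By Le Cam's two-point method, it suffices to choose $g$ satisfying (2) such that

$$\chi^2(p\,\|\,p')\le w^2(CR\Delta)^{2N}.\tag{18}$$

**The case $D\ge K$.** Take $g$ standard Gaussian, so that only the first coordinate matters. For $|a|\le\sqrt K$, Cauchy's estimate on a circle of radius $\sqrt K$ gives

$$|g^{(N)}(x-a)|\le N!\,K^{-N/2}g(x)e^{2\sqrt K|x|+2K}.$$

Also $p'(x)\ge g(x)e^{-\sqrt K|x|-K/2}$. Apply (17) to $\varphi(a)=g(x-a)$ and integrate $(p-p')^2/p'$. Since $K\le N\le2K$, this gives (18).

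**The case $D<K$.** Put $f^2=2(D+4)$. Let $\psi$ be the real radial function with $\|\psi\|_2=1$ whose Fourier transform is a positive multiple of $(1-\|t\|^2/f^2)_+$. Plancherel's theorem gives

$$\int\|x\|^2\psi^2=\frac{D(D+4)}{2f^2}=\frac D4,\qquad\int\|\nabla^l\psi\|^2\le f^{2l},$$

where $\nabla^l\psi$ is the full derivative tensor with its Frobenius norm. Put $A_l=(4f)^{-l}\|\nabla^l\psi\|$, and let $g$ be the probability density proportional to $\sum_{l\ge0}A_l^2$.

This density is radial, and it is positive because $\psi$ is analytic. The sum has total mass at most $16/15$. By Markov's inequality, its first term has mass at least $3/4$ in the ball of radius $\sqrt D$. So $g$ satisfies (2).

The series can be differentiated termwise, since $\sup\|\nabla^l\psi\|\le C_Df^l$. The Leibniz rule and the Cauchy–Schwarz inequality give, for every $N\ge1$,

$$\Big|\partial_1^N\sum_lA_l^2\Big|\le(4f)^N\sum_{j=0}^N\binom Nj\sum_lA_{l+j}A_{l+N-j}\le(8f)^N\sum_lA_l^2.$$

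Thus $|\partial_1^Ng|\le(8f)^Ng$. The case $N=1$ shows that $g(x-ae_1)$ varies by a factor of at most $e^{16fK\Delta}\le e^{CK}$ as $a$ ranges over $I$. By (17), we have $|p-p'|\le w(C\sqrt D\Delta)^Np'$ pointwise. This gives (18). $\square$
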